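# The Price of Logically Consistent Hit Counts from Sketches

Claude

*Autonomous unpublished manuscript*

*Adding a word to a query cannot add hits, yet the usual estimates from sketches of an inverted index can go up. We ask what it costs to remove such contradictions. For sketches with a fixed sampling rate per word, monotonicity is free: a simple estimator for conjunctive queries is monotone and, on every corpus and every query, has mean square error no larger than that of the standard unbiased estimator. For fixed-size sketches, all implications among Boolean queries can be respected at a factor of at most 4. Contingency tables are more expensive. Two-way tables are free, but if the answers about every m of the n words must fit a nonnegative table, the worst-case loss in effective sampling rate is of order exactly m log(n/m), for m ≥ 3 and n/m large.*

## 1. Introduction

Li and Church (2007) motivate their sketches with an embarrassing pair of numbers. A search engine reported 6.09 million pages for *America, China, Britain*, and 23.3 million after *Japan* was added. They list the absence of such anomalies among the things one wants from an estimator.

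Their own method does not guarantee it. Its strength is that each word has its own sampling rate, high for rare words and low for frequent ones. Each query is answered from the largest sample its words have in common. Different queries therefore use different samples, and the answers can conflict.

Sampling every word at the lowest rate removes the conflicts, but it also removes the reason for using sketches. This paper asks how much consistency can be had while every query keeps the accuracy of its own sample.

### 1.1 Postings, Sketches, and the Standard Estimator

A corpus has $D$ documents and $n$ words. Word $i$ has postings $P_i$ and margin $f_i=|P_i|$. A conjunctive query is a nonempty set $S$ of words. It matches $P_S=\bigcap_{i\in S}P_i$ and has $a_S=|P_S|$ hits.

Every document $x$ receives an independent uniform hash $h(x)\in(0,1)$, which puts the documents in random order. A sketch $K_i$ is an initial segment of $P_i$ in this order. There are two ways to cut it off.

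* A **fixed-rate** sketch keeps the postings with $h(x)<q_i$. A word with $q_i=1$ is stored in full.
* A **fixed-size** sketch keeps the first $k_i$ postings, or all of them if $f_i\le k_i$. This is the version of Li and Church.

When margins are known, the rate $q_i=k_i/f_i$ gives expected size $k_i$.

Let $q_S=\min_{i\in S}q_i$, and let $N_S(q)$ count the documents of $P_S$ with hash below $q$. For fixed-rate sketches, the **standard estimator** and its variance are

$$\tilde a_S=\frac{N_S(q_S)}{q_S},\qquad \operatorname{Var}(\tilde a_S)=a_S\Big(\frac1{q_S}-1\Big).\tag{1}$$

This is the fixed-rate form of the margin-free estimator of Li and Church, and it is the rule used for intersections of theta sketches (Dasgupta et al. 2016).

### 1.2 An Example

Two words are stored in full and share 100 documents. A third word, sampled at rate $1/50$, happens to occur in all 100. The standard answer for the pair is 100. For the triple it is $50N$, where $N\sim\text{Binomial}(100,0.02)$. With probability 0.32 the triple gets more hits than the pair.

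Table 1 compares two repairs. The second one costs no accuracy here, and we will show that with fixed rates it never does.

**Table 1.** Mean square errors (MSE) in the example, computed from the binomial distribution.

| Estimator | Monotone? | Pair | Triple |
|---|---|---|---|
| Standard | no | 0 | 4,900 |
| All words at the lowest rate | yes | 4,900 | 4,900 |
| Minimum over sub-queries | yes | 0 | 2,003 |

### 1.3 Two Kinds of Consistency

An estimator is **monotone** if $\hat a_S\le\hat a_T$ whenever $S\supseteq T$, for every outcome of the hashing.

It **has $m$-way tables** if, for every outcome and every set $T$ of at most $m$ words, there is a nonnegative table on $\{0,1\}^T$ in which the cells matching $S$ sum to $\hat a_S$ for all nonempty $S\subseteq T$. This implies monotonicity for queries of at most $m$ words.

An estimator may use $h$, $D$, the rates, the margins, all $n$ sketches, and random coins. For a given family of queries and given rates, it has **overhead** $\alpha$ if, for every corpus and every query in the family,

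$$\mathrm E(\hat a_S-a_S)^2\le\frac{\alpha\,a_S}{q_S}+\frac{\alpha^2}{q_S^2}.\tag{2}$$

The standard estimator has overhead 1. Overhead $\alpha$ gives the same guarantee with all rates divided by $\alpha$. The last term forgives an error of one sampled document at the reduced rate.

## 2. Applications

A search interface shows counts while the user refines a query, so it needs monotonicity. With OR and NOT, it should also respect every logical implication between queries.

Other uses need tables. A query optimizer may obtain the selectivity of a negated predicate by inclusion–exclusion, and a likelihood ratio test takes logarithms of cells. Neither can use a negative cell.

## 3. Outline of Results

The first two results concern monotonicity. Their bounds hold query by query, with no dependence on the size of the vocabulary.

**Theorem 1.** *For fixed-rate sketches, the estimator*

$$\hat a_S=\min_{\emptyset\ne T\subseteq S}\tilde a_T\tag{3}$$

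*is monotone. For every corpus, all rates, and every $S$,*

$$\mathrm E(\hat a_S-a_S)^2\le\operatorname{Var}(\tilde a_S),$$

*with strict inequality unless $\hat a_S=\tilde a_S$ almost surely. Given the margins, it can be adjusted to have two-way tables as well, keeping monotonicity and this bound.*

**Theorem 2.** *For fixed-size sketches with all $k_i\ge2$, there is an estimator for Boolean queries such that*

* *$\hat a(\varphi)\le\hat a(\psi)$ whenever $\varphi$ implies $\psi$;*
* *$\hat a(\varphi)+\hat a(\neg\varphi)=D$;*
* *its MSE is at most 4 times the variance of the unbiased margin-free estimator, for every corpus and query.*

*It reads only the sketches of the words in the query.*

From three-way tables on, the vocabulary matters.

**Theorem 3.** *Consider fixed-rate sketches and queries of at most $m\le n$ words.*

*(a) At all rates, there is an estimator with overhead $32(m\ln(en/m)+2)$ whose answers are the true counts of a single synthetic corpus with the correct $D$ and margins.*

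*(b) There is an absolute constant $c>0$ such that, if $m\ge3$ and $n\ge2^{27}m$, then at some rates every estimator with $m$-way tables has overhead at least $c\,m\ln(n/m)$.*

So checking three words at a time is already as expensive, up to a constant, as asking that all answers to queries of at most three words come from one corpus. The proof of (b) is not specific to sampling. It applies to any summary with a comparable number of bits. We have not optimized the constants.

The estimator in Theorem 1 is biased, and it does not use margins as fully as the maximum likelihood estimator (MLE) of Li and Church. Section 7 shows that neither shortcoming can be removed at constant cost.

We will use one form of the Chernoff bound. For binomial $N$ with mean $\lambda$, and $y\ge0$,

$$\Pr(\sqrt N\ge\sqrt\lambda+y)\le e^{-y^2},\qquad\Pr(\sqrt N\le\sqrt\lambda-y)\le e^{-y^2}.\tag{4}$$

This follows from the usual exponent $x\ln(x/\lambda)-x+\lambda$, which is at least $(\sqrt x-\sqrt\lambda)^2$ because $\ln(x/\lambda)\ge2(1-\sqrt{\lambda/x})$.

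## 4. Monotone Estimates for Conjunctions

### 4.1 Only Prefixes Matter

The estimator (3) is monotone, since a longer query takes a minimum over more terms. The concern is that a minimum of exponentially many noisy numbers could be far too small.

Number the words of $S$ as $1,\dots,m$ with $q_1\ge\dots\ge q_m$. If $j$ is the last word of $T$, then $q_T=q_j$ and $P_T\supseteq P_{\{1,\dots,j\}}$, so $\tilde a_T\ge\tilde a_{\{1,\dots,j\}}$. Hence

$$\hat a_S=\min_{1\le j\le m}\tilde a_{\{1,\dots,j\}}.\tag{5}$$

To compute it, intersect the sketches in order of decreasing rate and keep the smallest scaled count. After the $m$ words are sorted, this takes time linear in the total size of their sketches.

### 4.2 The Mean Square Error

Put $q_0=1$, $N_j=N_S(q_j)$ and $M_j=N_j/q_j$. Then $M_0=a_S$ and $M_m=\tilde a_S$. Given $N_0,\dots,N_j$, the count $N_{j+1}$ is Binomial$(N_j,q_{j+1}/q_j)$. So $(N_j)$ is a Markov chain and $(M_j)$ is a martingale.

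Write $\tilde a_{\{1,\dots,j\}}=M_j+c_j$, where $c_j\ge0$ is the contribution of documents outside $P_S$. Note that $c_m=0$, and set $c_0=\infty$. Condition on the hashes of all documents outside $P_S$. This fixes the $c_j$ and leaves the law of $(N_j)$ unchanged. Define

$$W_j=\min_{j\le l\le m}(M_l+c_l)-M_j,\qquad\Delta_j=M_{j+1}-M_j.$$

Then $W_0=\hat a_S-a_S$, $W_m=0$, and $W_j=\min(c_j,\ \Delta_j+W_{j+1})$. Because $c_j\ge0$,

$$W_j^2\le(\Delta_j+W_{j+1})^2.\tag{6}$$

We show that the cross term in (6) has nonpositive mean. Let $g_j(N)$ be the mean of $W_j$ when the chain starts from $N_j=N$.

**Claim.** *The function $g_j$ is nonincreasing.*

To pass from $N$ to $N+1$, add one document whose hash $\eta$ is independent and uniform on $(0,q_j)$. For each $l\ge j$, this adds

$$\xi_l=\frac{\mathbf 1\{\eta<q_l\}}{q_l}-\frac1{q_j}$$

to $M_l-M_j$, and $\mathrm E\,\xi_l=0$. Let $l^*$ attain the minimum in $W_j$ before the addition. Afterward the minimum is at most $W_j+\xi_{l^*}$. Since $l^*$ is independent of $\eta$, we have $\mathrm E\,\xi_{l^*}=0$. This proves the claim.

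By the Markov property, $\mathrm E[\Delta_jW_{j+1}]=\mathrm E[\Delta_j\,g_{j+1}(N_{j+1})]$. Given $N_j$, the first factor has mean zero and increases with $N_{j+1}$, while the second does not increase. Chebyshev's association inequality gives $\mathrm E[\Delta_jW_{j+1}]\le0$.

Therefore $\mathrm EW_j^2\le\mathrm E\Delta_j^2+\mathrm EW_{j+1}^2$. Summing over $j$,

$$\mathrm EW_0^2\le\sum_{j=0}^{m-1}\mathrm E\Delta_j^2=\operatorname{Var}(M_m).$$

Averaging over the outside hashes gives the bound in Theorem 1. On any outcome with $\hat a_S\ne\tilde a_S$, some $j$ has $\Delta_j+W_{j+1}>c_j$, and then (6) is strict. This gives the statement about strict inequality.

### 4.3 Two-Way Tables

Given the margins, clip $\hat a_S$ to the Fréchet interval

$$\Big[\max\Big(0,\ D-\sum_{i\in S}(D-f_i)\Big),\ \ \min_{i\in S}f_i\Big].\tag{7}$$

The interval contains $a_S$, so the error does not grow. Both endpoints are nonincreasing in $S$, so monotonicity is kept. A single word is now answered by its margin. For a pair, (7) says exactly that the four cells are nonnegative. This completes the proof of Theorem 1. ∎

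### 4.4 Fixed-Size Sketches with Known Margins

The proof used rates that do not depend on the hashes. Large fixed-size sketches can imitate such rates.

Suppose every word with $f_i>k_i$ has $\epsilon_i=\sqrt{3\ln D/k_i}<1$. Give it the nominal rate $q_i=(1-\epsilon_i)^2k_i/f_i$, and give the other words rate 1. If the last stored hash of a truncated word is below $q_i$, use that hash as its rate instead. Then apply (3) and (7).

The result is always monotone. By (4), a given word falls short of its nominal rate with probability at most $D^{-3}$, and the error never exceeds $D$. Hence

$$\mathrm E(\hat a_S-a_S)^2\le a_S\Big(\frac1{q_S}-1\Big)+\frac{|S|}{D}.$$

The loss in rate vanishes when $k_i\gg\ln D$.

## 5. Extension to Boolean Queries

We now use fixed-size sketches without margins. Identify documents with their ranks $1,\dots,D$, and let $\Omega_u$ be the set of the first $u$ documents. Put $D_i=\max(K_i)-1$ for a truncated word, and $D_i=D$ for a word stored in full. Since $k_i\ge2$, every $D_i\ge1$.

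For a Boolean query $\varphi$ with matching set $P_\varphi$, let $D_s$ be the least $D_i$ among its words. Put

$$M_u=\frac Du\,|P_\varphi\cap\Omega_u|.$$

The benchmark in Theorem 2 is $M_{D_s}$. It is the margin-free estimator of Li and Church with the boundary document dropped.

### 5.1 The Estimator

Call word $i$ *visible* at level $u$ if $u\le D_i$. For each document in $\Omega_u$, the sketches tell us which visible words it contains. The document *must* match $\varphi$ if it does so under every assignment of the invisible words. It *may* match if it does so under some assignment.

Let $L_u$ and $U_u$ be $D/u$ times the numbers of documents in $\Omega_u$ that must and may match. Then $L_u\le M_u\le U_u$, with equality throughout when $u\le D_s$.

Start from the smallest sample and let each larger sample correct the answer:

$$y_1=L_1,\qquad y_u=\operatorname{median}(L_u,\ y_{u-1},\ U_u),\qquad\hat a(\varphi)=y_D.\tag{8}$$

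Only the sketches of the words in $\varphi$ are involved. For a general formula, deciding "must" and "may" can take time exponential in the number of its words.

If $\varphi$ implies $\psi$, then $L_u(\varphi)\le L_u(\psi)$ and $U_u(\varphi)\le U_u(\psi)$ at every level. The median is monotone in each argument, so $\hat a(\varphi)\le\hat a(\psi)$. Similarly, $L_u(\neg\varphi)=D-U_u(\varphi)$ gives $\hat a(\neg\varphi)=D-\hat a(\varphi)$.

### 5.2 The Mean Square Error

We have $y_{D_s}=M_{D_s}$. Each later step projects onto an interval containing $M_u$, so $y_u$ lies between $y_{u-1}$ and $M_u$. With $a=|P_\varphi|$, it follows that

$$|\hat a(\varphi)-a|\le\max_{D_s\le u\le D}|M_u-a|.\tag{9}$$

Reveal the sets $\Omega_D,\Omega_{D-1},\dots$ in that order. Each step deletes a uniformly random document, so $M_D=a,M_{D-1},\dots$ is a martingale.

The event $\{u\le D_s\}$ says that every truncated word of $\varphi$ has fewer than $k_i$ postings in $\Omega_u$. It is determined by $\Omega_u$, so $D_s$ is a stopping time. Thus $M_{D_s}$ is unbiased. Doob's $L^2$ inequality bounds the second moment of the right side of (9) by $4\operatorname{Var}(M_{D_s})$. This proves Theorem 2. ∎

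## 6. Multi-Way Contingency Tables

### 6.1 Fitting One Corpus

Let $J\le(en/m)^m$ be the number of queries of at most $m$ words, and let $\Lambda=\ln(2J)$. For a candidate corpus with counts $a'_S$, define its misfit as

$$\max_S\Big|\sqrt{N_S(q_S)}-\sqrt{q_Sa'_S}\Big|.$$

Among corpora with the correct $D$ and margins, choose one of least misfit and report its counts.

Let $\tau$ be the misfit of the true corpus. By (4) and a union bound, $\Pr(\tau^2>\Lambda+y)\le e^{-y}$. Hence $\mathrm E\tau^2\le\Lambda+1$ and $\mathrm E\tau^4\le2(\Lambda+1)^2$.

Write $\lambda=q_Sa_S$ and $\hat\lambda=q_S\hat a_S$. The triangle inequality gives $|\sqrt{\hat\lambda}-\sqrt\lambda|\le2\tau$, so

$$(\hat\lambda-\lambda)^2\le(4\tau\sqrt\lambda+4\tau^2)^2\le32\tau^2\lambda+32\tau^4.$$

Taking expectations and dividing by $q_S^2$ gives (2) with $\alpha=32(\Lambda+1)$. This proves Theorem 3(a). ∎

We do not claim that this corpus can be found efficiently. If only $m$-way tables are wanted, the same proof applies to a search over compatible tables. For fixed $m$, that search is a bisection over linear programs of polynomial size.

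### 6.2 A Hard Family of Corpora

The lower bound uses a frequent word $Y$ that, within a block of documents, coincides with one of many candidate conjunctions. Its sketch is too short to say which one.

An unconstrained estimator can report a perfect match with every candidate that fits the sample. An estimator with tables cannot, because the candidates are known to differ from each other.

Let $r=\lfloor(m-1)/2\rfloor$. Choose integers $t\ge27$ and $B\ge1$, and put

$$G=2^t,\qquad w=tG^{2r-1},\qquad a_0=\frac{rGw}{2},\qquad s=\frac{rt}{16}.$$

There are $B$ blocks, each with $r$ parts. A part contains $w$ documents labeled $z$ for every $z\in\mathbb F_2^t$. Thus $D=2a_0B$.

For each block $b$, part $j$, nonzero $y\in\mathbb F_2^t$ and bit $\sigma$, there is a word $X_{b,j,y,\sigma}$. It occurs in all documents of block $b$ except those of part $j$ with $\langle y,z\rangle\ne\sigma$, and it occurs nowhere else. These words are stored in full.

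For a tuple $v=(v_1,\dots,v_r)$ of nonzero vectors, define two queries:

$$A_b(v)=\{X_{b,j,v_j,0}:j\le r\},\qquad\bar A_b(v)=\{X_{b,j,v_j,1}:j\le r\}.$$

They split block $b$ into two halves of size $a_0$. Distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So if $v$ and $v'$ differ in $d$ of their $r$ positions,

$$a\big(A_b(v)\cup\bar A_b(v')\big)=\frac{d\,Gw}4=\frac{d}{2r}\,a_0.\tag{10}$$

Finally, draw independent uniform tuples $V_1,\dots,V_B$. In block $b$, the word $Y$ occurs exactly in the documents matching $A_b(V_b)$. Its margin is always $D/2$, and its rate is $q=s/(2a_0)$. The construction uses $2rB(G-1)+1$ words. Any further words have empty postings.

Let $\omega$ denote the hashes and the estimator's coins, and let $\Sigma$ be the sketch of $Y$. All answers are functions of $(\Sigma,\omega)$. Given $\omega$, the sketch is specified by one bit per sampled document. Its conditional entropy in bits therefore satisfies

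$$H(\Sigma\mid\omega)\le qD=Bs.\tag{11}$$

This is the only property of $\Sigma$ that we use.

### 6.3 The Lower Bound

Suppose an estimator has $m$-way tables and overhead $\alpha\le s/1536$. We derive a contradiction by using it to locate some $V_b$.

The $V_b$ are independent of each other and of $\omega$, so $\sum_bI(V_b;\Sigma,\omega)\le H(\Sigma\mid\omega)$. By (11), some block has

$$I(V_b;\Sigma,\omega)\le s.\tag{12}$$

Fix this block and drop the subscript $b$. Call a tuple $v$ *accepted* if

$$\hat a(A(v)\cup\{Y\})\ge\tfrac78a_0\qquad\text{and}\qquad\hat a(\bar A(v)\cup\{Y\})\le\tfrac18a_0.$$

**The true tuple is usually accepted.** For $v=V$, the two true counts are $a_0$ and 0. By (2), each MSE is at most

$$a_0^2\Big(\frac{2\alpha}s+\frac{4\alpha^2}{s^2}\Big)\le\frac{3\alpha a_0^2}{s}.$$

By Markov's inequality, $V$ is rejected with probability at most $384\alpha/s\le1/4$.

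**Queries without $Y$ are usually all accurate.** There are at most $2G^{2r}$ queries of the forms $A(v)$ and $A(v)\cup\bar A(v')$. Each has rate 1, so its MSE is at most $\alpha a_0+\alpha^2\le2\alpha a_0$.

Let $\mathcal E$ be the event that all their errors are smaller than $a_0/16$. Since $a_0=8sG^{2r}$,

$$\Pr(\mathcal E^c)\le\frac{2G^{2r}\cdot512\,\alpha}{a_0}=\frac{128\,\alpha}s\le\frac14.$$

**On $\mathcal E$, accepted tuples are close together.** Let $v$ and $v'$ be accepted, and write $A=A(v)$ and $\bar A'=\bar A(v')$. The set $A\cup\bar A'\cup\{Y\}$ has $2r+1\le m$ words, so it has a nonnegative table.

A cell matching both $A$ and $\bar A'$ either lacks $Y$ or contains it. Therefore

$$\hat a(A\cup\bar A')\le\big[\hat a(A)-\hat a(A\cup\{Y\})\big]+\hat a(\bar A'\cup\{Y\}).\tag{13}$$

On $\mathcal E$, the right side is less than $(\frac{17}{16}-\frac78+\frac18)a_0=\frac5{16}a_0$. The true count of $A\cup\bar A'$ is then less than $\frac38a_0$. By (10), $v$ and $v'$ agree in more than $r/4$ positions.

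**This reveals too much.** Let $\hat V$ be the first accepted tuple in some fixed order, or an arbitrary tuple if none is accepted. With probability at least $1/2$, it agrees with $V$ in more than $r/4$ positions. A guess independent of $V$ does so with probability at most

$$p=2^r(G-1)^{-r/4}\le2^{-r(t-5)/4}.$$

Apply the data processing inequality to the indicator of this event, as in Fano's inequality. It gives

$$I(V;\Sigma,\omega)\ge\tfrac12\log_2(1/p)-1\ge\frac{r(t-5)}8-1>\frac{rt}{16}=s,$$

where the strict inequality uses $t\ge27$. This contradicts (12). Hence $\alpha>s/1536$.

Take $B=1$ and $t=\lfloor\log_2(n/2r)\rfloor$. Since $r\ge m/4$ and $t\ge\log_2(n/m)-1$, Theorem 3(b) follows. ∎

### 6.4 Does a Different Sketch Help?

It does not help on this family. The argument used only (11), so the sketch of $Y$ may be replaced by any summary of at most $qD$ bits, even one computed from the whole corpus.

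The bound also does not depend on giving $Y$ a small sketch. For $m=3$, take $B=16G^2$. Every word of the construction then has the same expected sketch size, $tG^2/2$, and there are fewer than $32G^3$ words. The overhead is still $\Omega(\log n)$, and it already appears on queries of at most two words.

The hard queries involving $Y$ have expected sample counts of order $m\log(n/m)$ or less. We do not claim that every query suffers this loss.

## 7. When Will Monotone Estimates Not Perform Well?

Both results in this section use fixed-rate sketches and queries of at most three words.

### 7.1 When They Must Be Unbiased

Using the lowest rate for every word is unbiased and monotone. Its overhead is at most the ratio of the highest rate to the lowest. In general, nothing much better is possible.

**Theorem 4.** *Suppose two words have rate $q_1$ and a third has rate $q\le1/4$. Every monotone estimator that is unbiased on all corpora has overhead at least $q_1/(72q)$.*

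*Proof.* If $T\subseteq S$ and $a_T=a_S$, then $\hat a_T-\hat a_S$ is nonnegative with mean zero. So $\hat a_T=\hat a_S$ almost surely.

Let $f=\lfloor1/(4q)\rfloor\ge1/(8q)$. Give the first two words, $X$ and $X'$, disjoint postings of size $f$. The third word $Y$ has the postings of $X$ in corpus I and those of $X'$ in corpus II. All other words have empty postings. Almost surely,

$$\hat a_X=\hat a_{XY}\ \text{ in corpus I},\qquad\hat a_{XY}=\hat a_{XX'Y}=\hat a_{XX'}\ \text{ in corpus II}.$$

With probability at least $1-2fq\ge1/2$, none of these $2f$ documents has hash below $q$. The estimator then sees the same input in both corpora, so $\hat a_X=\hat a_{XX'}$.

The true counts are $f$ and 0. On this event the two squared errors sum to at least $f^2/2$, so one of the two queries has MSE at least $f^2/8$. Both have rate $q_1$. With $x=\alpha/(q_1f)$, condition (2) gives $x+x^2\ge1/8$. Hence $x>1/9$, which proves the theorem. ∎

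### 7.2 When They Must Make Full Use of the Margins

Margins help most when a query matches nearly all the postings of one of its words. Define

$$e_S=\min\Big(a_S,\ \min_{i\in S}(f_i-a_S)\Big).$$

For a pair with cells $a,b,c,d$, the asymptotic variance of the Li–Church MLE is

$$\frac{1/q_S-1}{1/a+1/b+1/c+1/d}\le\frac{e_S}{q_S}.$$

It is natural to ask for (2) with $e_S$ in place of $a_S$. Call the resulting $\alpha$ the *margin overhead*.

Without monotonicity, margin overhead 2 is attainable. Take the word $i\in S$ of least margin, let $\nu=N_{\{i\}}(q_S)$, and report $f_iN_S(q_S)/\nu$, or 0 if $\nu=0$. Given $\nu\ge1$, this is unbiased with variance at most $f_ie_S/\nu$. Also $\mathrm E[1/\nu;\ \nu\ge1]\le2/(f_iq_S)$. The case $\nu=0$ contributes at most $f_i^2e^{-f_iq_S}\le1/q_S^2$.

**Theorem 5.** *For all large $n$, there are rates at which every monotone estimator has margin overhead $\Omega(\log\log n)$.*

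*Proof.* Let $\ell=\lfloor\log_2(n-1)\rfloor$, and take $\ell$ pairs of twin documents. For every subset of the first twins, there is a word with those postings, stored in full. Let $X$ be the word occurring in all first twins.

The word $Y$ has rate $q=1/256$ and occurs in exactly one twin of each pair, so its margin is always $\ell$. Let $Z$ be the word whose postings are $P_X\cap P_Y$. The query $\{X,Y,Z\}$ has count $f_Z$, so its $e_S$ is 0.

Put $\delta=\sqrt{8\ln\ell/\ell}$. Under $\Pr_0$, each pair independently puts $Y$ in its first twin with probability $1/2$. Under $\Pr_1$, this probability is $1/2+\delta$. By Hoeffding's inequality, each one-sided deviation of $f_Z$ from its mean by $\delta\ell/4$ has probability at most $1/\ell$.

Suppose $\alpha\le(\ln\ell)/2000$, and let $F$ be the event $\hat a_{XY}<\ell/2+\delta\ell/2$. Monotonicity gives $\hat a_{XY}\ge\hat a_{XYZ}$, and the latter has MSE at most $\alpha^2/q^2$ on every corpus. Therefore

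$$\Pr\nolimits_1(F)\le\frac1\ell+\frac{\alpha^2/q^2}{(\delta\ell/4)^2}=O\Big(\frac{\ln\ell}{\ell}\Big).$$

The estimator learns the state of a pair only if one of its twins is sampled, which has probability at most $2q$. For large $\ell$, the likelihood ratio $d\Pr_0/d\Pr_1$ of its input has second moment under $\Pr_1$ at most

$$\Big(1+2q\Big(\frac1{1-4\delta^2}-1\Big)\Big)^{\ell}\le e^{16q\delta^2\ell}=\sqrt\ell.$$

By Cauchy–Schwarz, $\Pr_0(F)^2\le\sqrt\ell\,\Pr_1(F)\to0$.

So under $\Pr_0$, with probability at least $1/2$, the estimate $\hat a_{XY}$ exceeds its true value $f_Z$ by at least $\delta\ell/4$. Some corpus then has MSE at least $\delta^2\ell^2/32=(\ell\ln\ell)/4$. The assumed guarantee is at most $256\alpha\ell+2^{16}\alpha^2$, which is smaller for large $\ell$. This is a contradiction. ∎

## 8. Related Work

**Sketch estimators.** The sketches go back to Broder (1997). Li and Church (2007) allowed unequal sizes, used the whole common sample, and brought in the margins. Unbiased estimators for set expressions were developed by Beyer et al. (2007), Cohen and Kaplan (2009), and Dasgupta et al. (2016). Ting (2016) gave more efficient estimators for unions and intersections.

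These works judge one query at a time. To our knowledge, none guarantees monotonicity across queries whose words have different rates. For fixed rates, Theorem 1 adds that guarantee while dominating the theta-sketch rule on every corpus. It does not claim to beat the variance of the MLE or of Ting's estimators.

Cohen (2014) builds estimators from the bounds that a sample implies at each threshold, much like our $L_u$. In her work, "monotone" refers to the amount of information in the sample.

**Consistent estimates.** Markl et al. (2007) reconcile selectivities by maximum entropy, and Houbiers (2004) describes repeated weighting for tables drawn from several surveys. Wang et al. (2021) list monotonicity and additivity among the rules that learned cardinality estimators break. We know of no per-query error bounds of the present kind for these methods.

The closest precedent for Theorem 3 is in differential privacy. Barak et al. (2007) fit consistent tables to noisy marginals. Abowd et al. (2021) prove that releasing nonnegative microdata can cost logarithmic factors in per-query squared error. Their obstruction comes from privacy and involves many disjoint counts together with their sum. Ours comes from unequal sampling rates and needs only inequality (13), on as few as three words.

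**Proof techniques.** The recursion in Section 4.2 is Lindley's. Newman and Wright (1981) used a similar one to bound the second moment of a maximum of partial sums, with constant 1, for associated summands. Our increments are in general not associated, and the sign of the cross term comes from the added-document argument instead.

Lee (1981) showed that isotonic regression of independent normal means on a chain reduces the error of each coordinate. Lee (1988) showed that this can fail for tree orders. Queries form a much larger order than either, and it is the nesting of the samples that keeps Theorem 1 true.

Section 6.1 is a standard minimum-distance argument (Yatracos 1985). The change of measure in Theorem 5 follows Brown and Low (1996).

## 9. Conclusion

Giving each word its own sampling rate does not force hit counts to rise when a word is added. With fixed rates, taking the minimum over prefixes of the query removes this anomaly and never increases the MSE. With fixed sizes, all Boolean implications can be respected within a factor of 4.

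Stronger demands have unbounded worst-case costs. Making full use of the margins costs at least order $\log\log n$. Tables of order $m\ge3$ cost order $m\log(n/m)$ when $n/m$ is large. Unbiasedness can cost as much as sampling every word at the lowest rate.

We have not determined the best constant in Theorem 2, whether the bound in Theorem 5 is tight, or the cost of tables when all rates are close to one another.
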